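\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\def\bA{{\mathbf{A}}} \def\ba{{\mathbf{a}}} \def\bx{{\mathbf{x}}}
\def\by{{\mathbf{y}}} \def\bz{{\mathbf{z}}} \def\bw{{\mathbf{w}}}
\def\bxi{{\boldsymbol{\xi}}} \def\bone{{\mathbf{1}}}
\def\cG{{\mathcal{G}}} \def\cB{{\mathcal{B}}} \def\cE{{\mathcal{E}}}
\def\cU{{\mathcal{U}}} \def\cW{{\mathcal{W}}} \def\cC{{\mathcal{C}}}
\def\R{{\mathbb{R}}} \def\C{{\mathbb{C}}} \def\E{{\mathbb{E}}}
\def\KL{{\mathrm{KL}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Lower Tail of the Coherence of Constant Modulus Ensembles Is a Rate--Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how unlikely it is that an $M\times N$ matrix of independent random phases, or of independent signs, has small coherence. Let $N=M^{\gamma+o(1)}$ with $\gamma>1$. The distribution of the coherence changes character at an explicit threshold $\delta_*$, which lies a constant factor below the typical value. Above $\delta_*$, treating the column pairs as independent predicts the log-probability up to a factor $M^{o(1)}$. Below $\delta_*$ this prediction fails. The coherence is at most $D\delta_*$ with probability $\exp(-(R(D)+o(1))MN)$, where $R$ is Shannon's rate--distortion function of one entry under squared error. This gives the exact tradeoff between the randomness of an ensemble and the number of measurements at which coherence certifies support detection by orthogonal matching pursuit. The converse rests on a sharp lower bound for the tail of the inner product of two independent copies of an arbitrary random vector with bounded entries.
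\end{abstract}

\section{Introduction}
Coherence is an easily computed certificate for sparse recovery. If it is below $1/(2K-1)$, then orthogonal matching pursuit (OMP) achieves support detection (SD) for every $K$-sparse signal \cite{Tropp04}. Motivated by phase-only beamforming, Duan, Kim, Dai, and Perrins \cite{Duan19} asked for the distribution of the coherence of random phase-rotated (RPR) matrices. They proposed a lower bound on its distribution function that has one factor for each pair of columns, and extended it to Bernoulli matrices.

The typical part of the coherence distribution is well understood for many ensembles. Jiang \cite{Jiang04}, Cai and Jiang \cite{Cai11,Cai12}, and Shao and Zhou \cite{Shao14} proved laws of large numbers and extreme value limits. Their Poisson approximations concern levels at which few pairs of columns are expected to be too strongly correlated. Matrix design concerns the lower tail, where polynomially many such pairs are expected and none occurs. To our knowledge, not even the order of the log-probability was known there. Related work counts binary codes of a given distance by the container method \cite{Dong23}, with bounds expressed through the Hamming bound.

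In this paper, we find the lower tail. For an RPR matrix $\bA$ with $N=M^{\gamma+o(1)}$, $\gamma>1$, and $0<D<1$, we prove
\begin{equation}\label{intro}
\Pr\Big(\mu(\bA)\le D\sqrt{\tfrac{\ln(N/M)}{M}}\Big)=e^{-(R(D)+o(1))MN},
\end{equation}
where $R$ is the rate--distortion function of a uniform point on the unit circle. We also find the exponent between this range and the typical value, and we prove both results for Bernoulli matrices. The rate in \eqref{intro} is attained by matrices that are partly algebraic. A fraction $1-D$ of the energy of each column is a codeword built from character sums, and the rest behaves like noise.

The main step is to show that no other structure does better. It requires an anti-concentration inequality for inner products. The closest results that we know arose from the Gap-Hamming problem \cite{CR12,Vidick12}. They allow two different sets, each of measure at least $e^{-cM}$ for a small constant $c$. Our inequality concerns two copies of one distribution, allows any entropy, and has the sharp exponent in the tail. The sources of the other techniques are named where they are used.

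\section{Coherence Statistics}
Let $\cG$ be the unit circle, with $d=2$, for the RPR ensemble. Let $\cG=\{\pm1\}$, with $d=1$, for the Bernoulli ensemble. Write $P$ for the uniform law on $\cG$. The columns of $\bA$ are $\ba_n=\bz_n/\sqrt M$, where $\bz_1,\ldots,\bz_N$ are independent with law $P^M$. Put
\begin{gather*}
\mu(\bA)\triangleq\max_{i\ne n}|\ba_i^*\ba_n|,\qquad
\delta_*\triangleq\sqrt{\frac{2\ln(N/M)}{dM}},\\
\Lambda(\delta)\triangleq-\ln\Pr(\mu(\bA)\le\delta).
\end{gather*}
Limits are taken as $M\to\infty$, and $\KL$ denotes relative entropy in nats. For $Z\sim P$ and $0\le D\le1$, define
\begin{equation}\label{Rdef}
R(D)\triangleq\sup_{\lambda\ge0}\big\{\lambda\sqrt{1-D}-\ln\E e^{\lambda\re Z}\big\},
\end{equation}
and set $R(D)=0$ for $D>1$. The expectation equals the Bessel function $I_0(\lambda)$ for $d=2$ and $\cosh\lambda$ for $d=1$.

The function $R$ is nonincreasing, continuous on $(0,\infty)$, and positive on $[0,1)$. It is also convex. Indeed, $\E e^{\lambda\re Z}=\prod_r(1+\lambda^2/t_r^2)$, where $t_r$ runs over the positive zeros of $J_0$ or of the cosine. At the maximizer in \eqref{Rdef},
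\[
-\frac1{2R'(D)}=\frac{\sqrt{1-D}}{\lambda}=\sum_r\frac{2}{\lambda^2+t_r^2},
\]
and this increases with $D$ because $\lambda$ decreases. The variational formula for relative entropy and the symmetry of $P$ give
\begin{equation}\label{single}
\KL(Q\|P)\ge R(1-|\E_QZ|^2)=R(\mathrm{Var}_Q Z)
\end{equation}
for every law $Q$ on $\cG$, with equality for exponential tilts. By convexity, any channel that reproduces $Z$ with mean squared error $D$ carries information at least $R(D)$. A uniformly rotated exponential tilt, used as the backward channel, attains this value. Thus $R$ is the rate--distortion function of $P$.

We first reduce the converse to a problem about one column. For a law $\nu$ on $\cG^M$, let $p_\nu\triangleq\Pr(|\bz^*\bz'|>M\delta)$, where $\bz,\bz'$ are independent with law $\nu$.

\begin{lemma}\label{lem:reduce}
If $1/N\le\epsilon<1/2$, then
\[
\Lambda(\delta)\ge(1-2\epsilon)N\inf_\nu\big\{\KL(\nu\|P^M)+\epsilon\lfloor\epsilon N\rfloor p_\nu\big\}.
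\]
\end{lemma}
\quad\textit{Proof:} See Appendix \ref{app:reduce}.

The next theorem says that $p_\nu$ can be small only if the entries of $\bz$ are predictable. We identify $\C$ with $\R^2$, so that $\ip{\bz}{\bz'}=\re\bz^*\bz'$, and write $z_{<k}=(z_1,\ldots,z_{k-1})$.

\begin{theorem}\label{thm:tail}
Fix $D>0$, and let $s\to\infty$ with $s=o(M)$. For each $M$, let $\bz,\bz'$ be independent with a common law $\nu$ on the product of $M$ closed unit balls of $\R^d$. Suppose that
\[
\Pr(|\ip{\bz}{\bz'}|>h)\le e^{-s},\qquad h=(D+o(1))\sqrt{2sM/d}.
\]
Then
\begin{equation}\label{predict}
\sigma^2\triangleq\frac1M\sum_{k=1}^M\E\big|z_k-\E[z_k|z_{<k}]\big|^2\le D+o(1).
\end{equation}
If $\nu$ is supported on $\cG^M$, then $\KL(\nu\|P^M)\ge(R(D)-o(1))M$.
\end{theorem}
\quad\textit{Proof:} See Appendix \ref{app:tail}.

Thus, whatever the dependence among the entries, the tail of $\ip{\bz}{\bz'}$ is at least as heavy in exponent as that of a Gaussian with variance $M\sigma^4/d$. Independent entries with law $P$ show that this exponent is sharp.

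For the opposite direction, we must satisfy many linear constraints at a level where the union bound fails, without losing a constant factor in the level.

\begin{lemma}\label{lem:select}
Fix $\gamma>1$, $\tau\in(\gamma-1,\gamma]$, and $C_0\ge1$. Let $W_1,\ldots,W_{M_0}$ be independent, with $M/C_0\le M_0\le M$. For $i\le n\le M^{\gamma+o(1)}$, let $Y_{il}$ be real functions of $W_l$ with $\E Y_{il}=0$, $|Y_{il}|\le C_0$, and $\sum_l\E Y_{il}^2\le M$. Then, uniformly in these variables,
\[
\Pr\Big(\max_i\sum_lY_{il}\le\sqrt{2\tau M\ln M}\Big)\ge\exp(-M^{\gamma-\tau+o(1)}).
\]
\end{lemma}
\quad\textit{Proof:} See Appendix \ref{app:select}.

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\bA$ be an RPR or Bernoulli matrix with $N=M^{\gamma+o(1)}$, where $\gamma>1$ is fixed.
\begin{enumerate}
\item[(i)] If $\delta/\delta_*\to D\in(0,\infty)$, then
\[
\Lambda(\delta)=(R(D)+o(1))MN.
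\]
\item[(ii)] If $dM\delta^2/(2\ln M)\to\tau\in(\gamma-1,2\gamma)$, then
\[
\Lambda(\delta)=M^{2\gamma-\tau+o(1)}.
\]
\end{enumerate}
The lower bound on $\Lambda$ in (i) holds whenever $N/M\to\infty$ and $\ln N=o(M)$.
\end{theorem}
\begin{proof}
The upper bounds on $\Lambda$ are proved in Appendix \ref{app:construct}. For the lower bounds, fix $\epsilon\in(0,1/2)$ and consider any sequence of laws $\nu$ in Lemma \ref{lem:reduce}.

In (i), we may assume $D<1$. Either $\epsilon\lfloor\epsilon N\rfloor p_\nu\ge MR(D)$, or $p_\nu\le e^{-s}$ with $s=\ln(N/M)-O(1)$. In the second case, $M\delta=(D+o(1))\sqrt{2sM/d}$, and Theorem \ref{thm:tail} gives $\KL(\nu\|P^M)\ge(R(D)-o(1))M$. Hence $\Lambda\ge(1-2\epsilon)(R(D)-o(1))MN$.

In (ii), apply Theorem \ref{thm:tail} with $s=(1+\epsilon)\tau\ln M$ and $D=(1+\epsilon)^{-1/2}$. Either $p_\nu\ge M^{-(1+\epsilon)\tau}$ or $\KL(\nu\|P^M)=\Omega(M)$. Since $\gamma-\tau<1$, we obtain $\Lambda\ge M^{2\gamma-(1+\epsilon)\tau+o(1)}$. In both parts, let $\epsilon\to0$.
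\end{proof}

The endpoint $\tau=\gamma-1$ corresponds to $\delta_*$, and $\tau=2\gamma$ corresponds to the typical coherence $\sqrt{4\ln N/(dM)}$.

\begin{remark}
One pair of columns exceeds $\delta$ with probability $M^{-\tau+o(1)}$. Independence of the pairs would therefore give $\Lambda=M^{2\gamma-\tau+o(1)}$. Theorem \ref{thm:main} confirms this above $\delta_*$ and shows that it is too large by a power of $M$ below $\delta_*$. We do not use the product bound in \cite[Theorem 1]{Duan19}. Its proof multiplies probabilities of events that are only pairwise independent. It cannot hold for all $N$, since for fixed $M$ and $\delta<1$ the event $\mu(\bA)<\delta$ is empty once $N$ is large.
\end{remark}

\begin{remark}
For $d=1$ and $D\le1$, we have $R(D)=\ln2-H_b((1-\sqrt{1-D})/2)$, where $H_b$ is the binary entropy. Theorem \ref{thm:main} thus counts codes. The number of ordered lists of $N$ binary words of length $M$ whose relative distances all lie within $D\delta_*/2$ of $1/2$ is
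\[
\exp\Big(\Big[H_b\Big(\frac{1-\sqrt{1-D}}2\Big)+o(1)\Big]MN\Big).
\]
\end{remark}

\section{Support Detection Bounds for OMP}
The paper \cite{Duan19} closes by asking what can be gained from ensembles with more structure. We answer this for guarantees that are certified by coherence.

\subsection{Measurement Model and Coherence Certificate}
Let $\by=\bA\bx$, where $\bx$ has $K$ nonzero entries. In each iteration, OMP selects a column that is most strongly correlated with the residual. It then replaces the residual by the component of $\by$ orthogonal to all selected columns. On the event
\[
\cC_K\triangleq\{\mu(\bA)<1/(2K-1)\},
\]
OMP finds the support of every such $\bx$ in $K$ iterations \cite{Tropp04}. This threshold on $\mu$ cannot be raised \cite{CWX10}.

An ensemble is now any law $\mathbb Q$ on matrices with entries in $\cG/\sqrt M$. We measure its structure by the entropy that it gives up, $\KL(\mathbb Q\|\mathbb P)$, where $\mathbb P$ is the RPR or Bernoulli law.

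\subsection{Support Detection Performance Guarantee}
\begin{theorem}\label{thm:omp}
Fix $\gamma>1$, $D>0$, and $\epsilon\in[0,1)$. Let $K\to\infty$, $N=K^{2\gamma+o(1)}$, and
\[
M=(D^2+o(1))M_*,\qquad M_*\triangleq\frac8dK^2\ln\frac{N}{K^2}.
\]
Then
\[
\inf_{\mathbb Q:\ \mathbb Q(\cC_K)\ge1-\epsilon}\frac{\KL(\mathbb Q\|\mathbb P)}{MN}\longrightarrow(1-\epsilon)R(D).
\]
\end{theorem}
\begin{proof}
Here $N=M^{\gamma+o(1)}$, and both $1/(2K)$ and $1/(2K-1)$ equal $(D+o(1))\delta_*$. By Theorem \ref{thm:main}, $\Lambda_K\triangleq-\ln\mathbb P(\cC_K)=(R(D)+o(1))MN$. Data processing gives $\KL(\mathbb Q\|\mathbb P)\ge\mathbb Q(\cC_K)\Lambda_K-\ln2$. Conversely, the mixture $(1-\epsilon)\mathbb P(\cdot|\cC_K)+\epsilon\mathbb P$ is admissible, and by convexity its relative entropy is at most $(1-\epsilon)\Lambda_K$.
\end{proof}

The independent ensemble needs about $(16/d)K^2\ln N$ measurements to be certified with high probability. A vanishing loss of entropy per entry lowers this to $M_*$. Every further constant factor has a positive cost per entry.

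\section{Numerical Illustration}
The probabilities in Theorem \ref{thm:main} are too small for direct simulation. Table \ref{tab} instead evaluates the limiting formula \eqref{Rdef}, at the values of $D$ for which the RPR maximizer is $\lambda=0,1,2,4$. For example, certified SD with about a quarter of $M_*$ measurements costs a sign matrix about $0.27$ of its $0.69$ nats per entry.

\begin{table}[h]
\centering
\caption{Measurements and entropy cost in nats per entry}\label{tab}
\begin{tabular}{cccc}
\hline
$D$ & $M/M_*$ & $R(D)$, RPR & $R(D)$, Bernoulli\\
\hline
$1$ & $1$ & $0$ & $0$\\
$0.801$ & $0.641$ & $0.210$ & $0.103$\\
$0.513$ & $0.263$ & $0.572$ & $0.269$\\
$0.254$ & $0.065$ & $1.029$ & $0.444$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
For polynomially many columns, the lower tail of the coherence has two regimes. Above $\delta_*$ its exponent is set by the expected number of strongly correlated pairs. Below $\delta_*$ it is set by the rate--distortion function of an entry.

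Theorem \ref{thm:omp} concerns certificates that hold for all signals. A fixed signal can be recovered from $O(K\ln N)$ Gaussian or Bernoulli measurements without such a certificate \cite{Tropp07}.

Several questions remain. Theorem \ref{thm:main}(ii) leaves a factor $M^{o(1)}$ undetermined. Our construction puts a fraction $1-D$ of the energy in a subspace of small dimension, but we have not proved that conditioning on low coherence forces this. Finally, the converse holds up to $\ln N=o(M)$, whereas the construction needs codes of coherence $o(\delta_*)$, which we do not have throughout that range.

\appendices
\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
\begin{proof}
This is an entropy form of the argument of Kleitman and Winston \cite{KW82}. See \cite{KS23} for a related use of conditioning in lower tail problems.

Assume $\Lambda<\infty$ and condition on $\mu(\bA)\le\delta$. The columns remain exchangeable. Let $\nu_n$ be the law of $\bz_{n+1}$ given $\bz_1,\ldots,\bz_n$, and put $b_n=\E\,\KL(\nu_n\|P^M)$. By the chain rule, $\Lambda=\sum_{n=0}^{N-1}b_n$.

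Given the first $n$ columns, the next two each have law $\nu_n$. Their joint law is supported on a set of $\nu_n\otimes\nu_n$-measure $1-p_{\nu_n}$. Therefore
\begin{align*}
b_{n+1}-b_n&=I(\bz_{n+1};\bz_{n+2}|\bz_1,\ldots,\bz_n)\\
&\ge-\E\ln(1-p_{\nu_n})\ge\E p_{\nu_n}.
\end{align*}
Let $n_0=\lfloor\epsilon N\rfloor$. Since $b_n$ is nonnegative and nondecreasing, $b_{n_0}\le\Lambda/((1-\epsilon)N)$, and some $n<n_0$ has $n_0\E p_{\nu_n}\le b_{n_0}$. For this $n$,
\[
\E\big[\KL(\nu_n\|P^M)+\epsilon n_0p_{\nu_n}\big]\le\frac{(1+\epsilon)\Lambda}{(1-\epsilon)N}.
\]
The infimum is at most this expectation, and $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:tail}}\label{app:tail}
\begin{proof}
The last assertion follows from \eqref{predict}, because the chain rule, \eqref{single}, and convexity give $\KL(\nu\|P^M)\ge MR(\sigma^2)$.

To prove \eqref{predict}, we correlate the two copies slightly while preserving both marginal laws. The correlation is too weak to make $\cB\triangleq\{|\ip{\bz}{\bz'}|>h\}$ likely, but it shifts the mean of the inner product. The use of correlations of both signs follows \cite{CR12}.

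Fix $\epsilon\in(0,1/2)$ and $L\ge1$, and take $M$ large. Below, $C$ denotes absolute constants, and matrices carry the Frobenius inner product. Let $S_k(\bz)$ be the $d\times d$ covariance of $z_k$ given $z_{<k}$ under $\nu$, so that $\|S_k\|\le\tr S_k\le1$. By Cauchy--Schwarz,
\[
\bar\kappa\triangleq\frac1M\sum_k\|\E S_k\|^2\ge\frac{\sigma^4}{d}.
\]
It suffices to show that $\limsup\bar\kappa\le D^2/d$.

\emph{Step 1: Decomposition into concentrated laws.}
This step is in the spirit of \cite{Austin18,Eldan18}. Put $S=(S_k)_k$ and $F=(\bz,S)$, so that $\|F\|^2\le2M$. Given a law $\pi$, let $v$ maximize
\[
G(v)=\ln\E_\pi e^{\ip vF/L}-\frac{\|v\|^2}{2L},
\]
and let $d\pi'\propto e^{\ip vF/L}d\pi$. Stationarity gives $\E_{\pi'}F=v$. The inequality $G(v+Lu)\le G(v)$ then reads
\begin{equation}\label{subg}
\E_{\pi'}e^{\ip u{F-v}}\le e^{L\|u\|^2/2}\quad\text{for all }u.
\end{equation}
Also $d\pi'/d\pi\le1/\eta$, where $\eta=e^{-4M/L}$. Hence $\pi=\eta\pi'+(1-\eta)\pi''$ for some law $\pi''$. Starting from $\nu$ and repeating with the remainder, we get
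\[
\nu=\sum_{c\ge1}\eta(1-\eta)^{c-1}\nu_c,
\]
where each $\nu_c$ satisfies \eqref{subg} about its own mean.

Regard $c$ as a random label. Its entropy is at most $4M/L+1$, which bounds $\sum_kI(c;z_k|z_{<k})$. Let $S_k^c$ be the covariance of $z_k$ given $z_{<k}$ under $\nu_c$. Covariances of laws on the unit ball are Lipschitz in total variation. Pinsker's inequality therefore gives
\begin{equation}\label{close}
\frac1M\sum_k\E_{c,\bz}\|S_k^c-S_k\|\le CL^{-1/2}.
\end{equation}

\emph{Step 2: Two couplings.}
Fix labels $c,c'$. Write $\E_c$ for expectation under $\nu_c$, and put $\xi_k=z_k-\E_c[z_k|z_{<k}]$. Primed quantities refer to $\bz'\sim\nu_{c'}$. Define
\begin{gather*}
\kappa=\frac1M\ip{\E_cS}{\E_{c'}S}\in[0,1],\qquad
\rho^2=\frac{2(1-\epsilon)s}{(\kappa+\epsilon)M},\\
U_k=\sum_{l\le k}\ip{S_l^c(\bz)}{S_l^{c'}(\bz')}.
\end{gather*}
Take $\rho>0$, and note that $\rho=o(1)$ uniformly in the labels. The sequence $U_k$ is nondecreasing, and $U_k$ depends only on $z_{<k},z'_{<k}$. Set $\rho_k=\rho$ if $U_k\le(\kappa+\epsilon)M$, and $\rho_k=0$ otherwise.

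Define $Q_\pm$ one coordinate at a time. Given both pasts, $(z_k,z_k')$ has density
\[
1\pm\rho_k\ip{\xi_k}{\xi_k'}
\]
with respect to $\nu_c(\cdot|z_{<k})\otimes\nu_{c'}(\cdot|z'_{<k})$. This is positive for large $M$. Since $\xi_k,\xi_k'$ are centered, both conditional marginals are unchanged. Thus $Q_\pm$ has marginals $\nu_c,\nu_{c'}$, and a martingale of either vector remains a martingale in the joint filtration.

Let $Q_0=\nu_c\otimes\nu_{c'}$. Under $Q_0$, the variables $x_k=\pm\rho_k\ip{\xi_k}{\xi_k'}$ are martingale differences with $|x_k|\le4\rho$. Their conditional variances are $\rho_k^2(U_k-U_{k-1})$, and these sum to at most $2(1-\epsilon)s$ on every path. Bounding each conditional relative entropy by the $\chi^2$ divergence gives
\begin{equation}\label{klq}
\KL(Q_\pm\|Q_0)\le2s.
\end{equation}
A second-order expansion of $(1+x_k)^{1+\epsilon}$ likewise gives
\[
\E_{Q_0}(dQ_\pm/dQ_0)^{1+\epsilon}\le e^{(1+o(1))\epsilon(1+\epsilon)(1-\epsilon)s}.
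\]
By H\"older's inequality,
\[
Q_\pm(\cB)\le Q_0(\cB)^{\epsilon/(1+\epsilon)}e^{(1+o(1))\epsilon(1-\epsilon)s}.
\]
Let $\mathrm{Av}$ denote the average over independent labels $c,c'$. By hypothesis, $\mathrm{Av}\,Q_0(\cB)\le e^{-s}$. Since $1-\epsilon<1/(1+\epsilon)$, Jensen's inequality yields
\begin{equation}\label{badrare}
\mathrm{Av}\,Q_\pm(\cB)=o(1).
\end{equation}

\emph{Step 3: An upper bound on the shift.}
Put
\begin{align*}
X&=\ip{\bz}{\bz'}-\ip{\E_c\bz}{\E_{c'}\bz'}\\
&=\ip{\bz}{\bz'-\E_{c'}\bz'}+\ip{\bz-\E_c\bz}{\E_{c'}\bz'}.
\end{align*}
By \eqref{subg}, each term $Y$ in the last line is sub-Gaussian under $Q_0$ with variance proxy $LM$. Hence $\E_{Q_0}e^{Y^2/(4LM)}\le\sqrt2$. The variational formula and \eqref{klq} give $\E_{Q_\pm}Y^2\le4LM(2s+1)$. The same argument applies to $S$, so
\begin{equation}\label{second}
\E_{Q_\pm}X^2+\E_{Q_\pm}\big(\ip{S(\bz)}{S(\bz')}-\kappa M\big)^2\le CLMs.
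\end{equation}
Draw one value of $X$ from each of $Q_+$ and $Q_-$, independently. They differ by at most $2h$ unless $\cB$ occurs in one of the draws. By Cauchy--Schwarz,
\begin{equation}\label{upshift}
\E_{Q_+}X-\E_{Q_-}X\le2h+C\Big(LMs\sum_\pm Q_\pm(\cB)\Big)^{1/2}.
\end{equation}
Let $\cE=\{U_M>(\kappa+\epsilon)M\}$ be the event that the correlation is switched off. Since the marginals are preserved, \eqref{close} and \eqref{second} bound the averaged expectation of $|U_M/M-\kappa|$ by $CL^{-1/2}+o(1)$. Therefore
\begin{equation}\label{stoprare}
\mathrm{Av}\,Q_\pm(\cE)\le C\epsilon^{-1}L^{-1/2}+o(1).
\end{equation}

\emph{Step 4: A lower bound on the shift.}
For a bounded vector-valued function $f(\bz)$, let
\begin{gather*}
\Delta_kf=\E_c[f|z_{\le k}]-\E_c[f|z_{<k}],\\
T_kf=\E_c[(\Delta_kf)\xi_k^{\mathsf T}|z_{<k}].
\end{gather*}
Since $\tr S_k^c\le1$, we have $\|T_kf\|^2\le\E_c[\|\Delta_kf\|^2|z_{<k}]$. Martingale differences with different indices are orthogonal under $Q_\pm$. Thus, for $f(\bz)$ and $g(\bz')$,
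\begin{multline}\label{cov}
\E_{Q_\pm}\ip fg-\ip{\E_cf}{\E_{c'}g}\\
=\pm\E_{Q_\pm}\sum_k\rho_k\ip{T_kf}{T_k'g}.
\end{multline}
The right side has modulus at most $\rho(\E_c\|f\|^2\E_{c'}\|g\|^2)^{1/2}$. This is a sequential version of the tensorization of maximal correlation \cite{Wits75}.

Let $T=(T_k\bz)_k$ and $v_k=\E_c[\|\Delta_k\bz\|^2|z_{<k}]$. Because $\|\bz\|^2\le M$, we have $\E_c[\sum_{l\ge k}v_l|z_{<k}]\le M$. Consequently $\E_c\|T\|^2\le M$ and
\[
\E_c\|T\|^4\le2\E_c\sum_kv_k\sum_{l\ge k}v_l\le2M^2.
\]
Put $\omega=\ip{\E_cT}{\E_{c'}T'}/M$. We use \eqref{cov} twice. With $f=T$ and $g=T'$, it gives
\[
\E_{Q_\pm}\ip T{T'}\ge M(\omega-\rho).
\]
With $f=\bz$ and $g=\bz'$, it computes $\E_{Q_\pm}X$. Outside $\cE$ every $\rho_k$ equals $\rho$, so
\begin{align}
\pm\E_{Q_\pm}X&\ge\rho\,\E_{Q_\pm}\big[\ip T{T'}-1_\cE\|T\|\|T'\|\big]\nonumber\\
&\ge\rho M\big(\omega-\rho-\sqrt{2Q_\pm(\cE)}\big).\label{lowshift}
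\end{align}

\emph{Step 5: Averaging over the labels.}
Combine \eqref{upshift} and \eqref{lowshift}, and divide by $2\rho M\ge\sqrt{sM}$. Now average, using \eqref{badrare}, \eqref{stoprare}, and $\mathrm{Av}\,\kappa=\bar\kappa$. Concavity of the square root gives
\[
\mathrm{Av}\,\omega\le\frac D{\sqrt d}\sqrt{\frac{\bar\kappa+\epsilon}{1-\epsilon}}+C\epsilon^{-1/2}L^{-1/4}+o(1).
\]
On the other hand, the labels are independent and identically distributed, and the $k$th $d\times d$ block of $T_k\bz$ is $S_k^c$. By \eqref{close},
\begin{align*}
\mathrm{Av}\,\omega=\frac1M\|\E_{c,\bz}T\|^2&\ge\frac1M\sum_k\|\E_{c,\bz}S_k^c\|^2\\
&\ge\bar\kappa-CL^{-1/2}.
\end{align*}
Let $M\to\infty$, then $L\to\infty$, and then $\epsilon\to0$. Every limit point $\kappa_0$ of $\bar\kappa$ satisfies $\kappa_0\le D\sqrt{\kappa_0/d}$, that is, $\kappa_0\le D^2/d$.
\end{proof}

\section{Proof of Lemma \ref{lem:select}}\label{app:select}
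Lemma \ref{lem:select} is a probability estimate at the scale of Spencer's discrepancy bound \cite{Spencer85}. We use pessimistic estimators \cite{Raghavan88}, together with a dimension count of the kind found in \cite{BLV22,PV23}.

\begin{lemma}\label{lem:round}
Let $x=(x_k)_k$ range over finite lists of probability vectors on given finite sets. For finitely many $i$, let $Z_i(x)=\prod_k\ip{x_k}{f_{ik}}$, where the vectors $f_{ik}$ have positive entries. Fix $\alpha\in(0,1)$ and put $\Phi=\sum_iZ_i^\alpha$. If $\max_iZ_i(x^0)\le1$, then there is an $x$ with $\max_iZ_i(x)\le1$ for which all but at most $\Phi(x^0)/(1-\alpha)$ of the $x_k$ are point masses.
\end{lemma}
\begin{proof}
Among the minimizers of $\Phi$ subject to $\max_iZ_i\le1$, choose $x$ with the smallest total support. Let $\cU_k$ be the space of vectors with sum zero that are supported on the support of $x_k$. Put $\cU=\bigoplus_k\cU_k$ and $r=\dim\cU$. It suffices to bound $r$.

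For $u\in\cU$, let $\ell_{ik}=\ip{u_k}{f_{ik}}/\ip{x_k}{f_{ik}}$ and $\ell_i=\sum_k\ell_{ik}$. For small $|t|$,
\begin{equation}\label{move}
Z_i(x+tu)=Z_i(x)\prod_k(1+t\ell_{ik})\le Z_i(x)e^{t\ell_i}.
\end{equation}
Define the quadratic forms
\[
H(u)=\sum_iZ_i^\alpha\ell_i^2,\qquad H_0(u)=\sum_iZ_i^\alpha\sum_k\ell_{ik}^2.
\]
The form $H_0$ is positive definite. Otherwise we could move without changing any $Z_i$ until the support shrinks. The spaces $\cU_k$ are $H_0$-orthogonal, and $H=H_0$ on each of them. Hence the trace of $H$ relative to $H_0$ is $r$.

At most $\Phi(x)\le\Phi(x^0)$ indices have $Z_i=1$. Let $\cU'$ be the subspace on which $\ell_i=0$ for these indices. By \eqref{move}, small steps in $\cU'$ are feasible. The second derivative of $\Phi$, which is $\alpha(\alpha H-H_0)$, is therefore nonnegative on $\cU'$. As $H\ge0$ on $\cU$, the trace gives $\dim\cU'\le\alpha r$. Thus $r-\Phi(x^0)\le\alpha r$.
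\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Put $\alpha=1-\epsilon$ and $\beta=\gamma-\alpha^2\tau+2\epsilon$, with $\epsilon>0$ so small that $\beta<1$. Split the variables $W_l$ into $M_1=\lceil M^\beta\rceil$ groups, each of size at most $2M/M_1$. Draw $J=M^7$ independent copies of every group. Let $v_{ikt}$ be the sum of the $Y_{il}$ over group $k$ in copy $t$.

By Hoeffding's inequality and a union bound, the following hold with probability at least $1/2$. Every $|v_{ikt}|$ is at most $\sqrt{M/M_1}\ln M$. For all $i,k$, the averages of $v_{ikt}$ and $v_{ikt}^2$ over $t$ are within $1/M$ of their expectations. Fix such a sample.

Let $h=\sqrt{2\alpha\tau M\ln M}$ and $\lambda=h/M$. In Lemma \ref{lem:round}, take $f_{ik}(t)=\exp(\lambda v_{ikt}-\lambda h/M_1)$, and let each $x_k^0$ be uniform. Since $\lambda|v_{ikt}|=o(1)$, a second-order expansion gives
\[
Z_i(x^0)\le e^{-\lambda h+(1+o(1))\lambda^2M/2}=M^{-\alpha\tau+o(1)}.
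\]
We obtain an $x$ with $\max_iZ_i(x)\le1$ in which at most $M_1M^{-\epsilon}$ groups are not point masses.

Choose $t_k\sim x_k$ independently. By Jensen's inequality, $\sum_kv_{ikt_k}$ has mean at most $h$. By Hoeffding's inequality, it exceeds its mean by $\sqrt M$ with probability at most $\exp(-M^\epsilon/(2\ln^2M))$. Hence some choice of copies makes all the sums at most $h+\sqrt M\le\sqrt{2\tau M\ln M}$.

There are $J^{M_1}$ choices of copies, and each fixed choice has the law of $(W_l)_l$. The probability in the lemma is therefore at least $J^{-M_1}/2=\exp(-M^{\beta+o(1)})$. Let $\epsilon\to0$.
\end{proof}

\section{Proof of the Upper Bounds in Theorem \ref{thm:main}}\label{app:construct}
\begin{proof}
We expose the columns in order. We bound a modulus $|y|$ by bounding $\re(\theta y)$ for $\theta$ in a fixed finite set $\Theta$. For $d=1$, take $\Theta=\{\pm1\}$. For $d=2$, take the $B$th roots of unity, with $B$ a large constant. This loses a factor $1+O(B^{-2})$.

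\emph{Part (ii).}
Suppose $\tau\le\gamma$. Given the first $n-1$ columns, apply Lemma \ref{lem:select} to the variables $\sqrt d\,\re(\theta\bar z_{li}z_{ln})$, with $i<n$ and $\theta\in\Theta$. They have variance one. Using a parameter arbitrarily close to $\tau$ from below, we see that column $n$ meets all its constraints with conditional probability at least $\exp(-M^{\gamma-\tau+o(1)})$. Multiply over $n$.

If $\tau>\gamma$, then $\E e^{\lambda\re Z}\le e^{\lambda^2/(2d)}$ and a union bound show that this conditional probability is at least $1-M^{\gamma-\tau+o(1)}$. Again, multiply over $n$.

\emph{Part (i).}
By monotonicity and continuity, we may assume $D<1$. Fix $D_1\in(0,D)$ and $\tau\in(\gamma-1,\gamma)$ with $D_1^2\tau<D^2(\gamma-1)$. Split the rows into $M_0=\lfloor M/B\rfloor$ blocks of length $B$. The leftover rows change each $\bz_i^*\bz_n$ by at most $B$.

\emph{Step 1: The algebraic part.}
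There are $c_{ln}\in\cG$, for $l\le M_0$ and $n\le N$, such that for all $i\ne n$ the numbers $\zeta_l=\bar c_{li}c_{ln}$ satisfy
\begin{equation}\label{code}
\sum_l\zeta_l=o(\sqrt{M\ln M}),\qquad\sum_l\zeta_l^2=o(M)\ \text{ if }d=2.
\end{equation}
To construct them, choose $q$ between $M_0/\sqrt{\ln M}$ and twice this number. Let it be a power of two if $d=1$ and an odd prime if $d=2$. A nontrivial additive character $\chi$ of $\mathbb F_q$ then takes values in $\cG$. Weil's bound \cite[Theorem 5.38]{LN97} states that $|\sum_x\chi(f(x))|\le(\deg f-1)\sqrt q$ when $\deg f\ge1$ is coprime to $q$.

Take $N$ distinct polynomials $f_n$ in the span of $x,x^3,\ldots,x^{2\lceil\gamma\rceil+1}$. Repeat the vector $(\chi(f_n(x)))_x$ exactly $\lfloor M_0/q\rfloor$ times. Fill the fewer than $q$ remaining rows so that they contribute $O(\sqrt{q\ln M})$ to every inner product. A random filling does so with positive probability. The first sum in \eqref{code} is then $O(\sqrt M(\ln M)^{1/4})$. For the second, apply Weil's bound to $2(f_n-f_i)$ and bound the remaining rows by $q$.

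\emph{Step 2: The law of a block.}
For $\bw\sim P^B$, Cram\'er's theorem gives
\[
\Pr\Big(\re\sum_kw_k\ge B\sqrt{1-D_1}\Big)=e^{-B(R(D_1)+o_B(1))},
\]
where $o_B(1)\to0$ as $B\to\infty$. Partition the possible values of $(\sum_kw_k,\sum_kw_k^2)$ into $O(B^4)$ cells of diameter at most one. Let $\cW$ be the most probable intersection of a cell with the event above. Then $\cW$ is permutation invariant, and
\begin{equation}\label{blockcost}
P^B(\cW)\ge e^{-B(R(D_1)+o_B(1))}.
\end{equation}
Condition on $\cW$. Put $m=\E w_1$, $\bxi=\bw-m\bone$, $\psi=\E\xi_1^2$, and $D_2=1-|m|^2\le D_1$. Every $\bw\in\cW$ satisfies $|\bone^{\mathsf T}\bxi|\le1$ and
\[
\|\bxi\|^2=BD_2+O(1),\qquad\sum_k\xi_k^2=B\psi+O(1),
\]
with absolute implied constants. By exchangeability, the off-diagonal entries of $\E\bxi\bxi^*$ are all equal. They are $O(1/B)$ because $|\bone^{\mathsf T}\bxi|\le1$. The same holds for $\E\bxi\bxi^{\mathsf T}$. Hence, for any fixed $\bxi'\in\cW-m\bone$,
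\begin{equation}\label{blockvar}
\begin{aligned}
\E|\bxi'^*\bxi|^2&=BD_2^2+O(1),\\
\E(\bxi'^*\bxi)^2&=B|\psi|^2+O(1).
\end{aligned}
\end{equation}

\emph{Step 3: Adding a column.}
Write block $l$ of $\bz_n$ as $c_{ln}\bw_{ln}$. The $\bw_{ln}$ are independent with law $P^B$. Let $h=\sqrt{2\tau M\ln M}$. We require that every $\bw_{ln}$ lie in $\cW$ and that
\begin{align}
\Big|\sum_l\zeta_l\bone^{\mathsf T}\bxi_{ln}\Big|&\le\frac{2h}{\sqrt B}&&(i\ne n),\label{req1}\\
\re\Big(\theta\sum_l\zeta_l\bxi_{li}^*\bxi_{ln}\Big)&\le h\sqrt{\frac{D_1^2}d+\frac CB}&&(i<n),\label{req2}
\end{align}
for all $\theta\in\Theta$, where $C$ is a large absolute constant. Condition \eqref{req1} includes $i>n$, but involves only the fixed codeword of that column.

Suppose the earlier columns meet their requirements, and condition on $\bw_{ln}\in\cW$ for all $l$. The summands in \eqref{req1} and \eqref{req2} are then independent, centered, and bounded by a constant depending on $B$. The real and imaginary parts in \eqref{req1} have variance at most $M/B$. By \eqref{code} and \eqref{blockvar}, the left side of \eqref{req2} has variance at most $M(D_1^2/d+C/B)$. For $d=2$, this uses $(\re y)^2=(|y|^2+\re y^2)/2$.

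After rescaling, Lemma \ref{lem:select} applies to these $O(BN)$ real constraints. Since $\gamma-\tau<1$, column $n$ meets all its requirements with conditional probability at least $P^B(\cW)^{M_0}e^{-o(M)}$.

\emph{Step 4: The coherence.}
For $i<n$, up to the leftover rows, $\bz_i^*\bz_n$ equals
\[
\sum_l\zeta_l\Big(B|m|^2+\bar m\,\bone^{\mathsf T}\bxi_{ln}+m\,\overline{\bone^{\mathsf T}\bxi_{li}}+\bxi_{li}^*\bxi_{ln}\Big).
\]
The first term contributes $o(h)$ by \eqref{code}. The second and third are bounded by \eqref{req1}, applied to columns $n$ and $i$ respectively. The last is bounded by \eqref{req2}. Therefore
\[
|\bz_i^*\bz_n|\le\Big(\frac{D_1}{\sqrt d}+O(B^{-1/2})+o(1)\Big)h\le M\delta
\]
when $B$ and then $M$ are large. By \eqref{blockcost},
\[
\limsup\frac{\Lambda(\delta)}{MN}\le R(D_1)+o_B(1).
\]
Let $B\to\infty$ and then $D_1\uparrow D$.
\end{proof}

\end{document}
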